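# Iterate Averaging in Zeroth-Order Stochastic Mirror Descent for Minimax Excess Risk Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

Stochastic mirror descent solves the minimax excess risk optimization (MERO) problem by returning an average of its iterates. The zeroth-order algorithm (ZO-SMD) of Gu and Xu averages only the last half, in order to remove a logarithmic factor. We determine which averages work. With step sizes of order $1/\sqrt t$ and the entropy, or any other steep separable regularizer, on the group weights, an averaging scheme converges on every instance if and only if its limiting profile is concave. Tail and uniform averages almost surely fail to converge on one fixed linear instance with three groups in the plane. This disproves the $\mathcal O(1/\sqrt t)$ guarantee claimed for ZO-SMD, whose best worst-case rate over all deterministic weights is $\Theta(\ln t/\sqrt t)$. With stochastic gradients, even a point chosen in hindsight from the convex hull of the iterates cannot beat the classical error bound. Consequently, some predetermined step sizes attain the anytime rate $f(t)/\sqrt t$ if and only if $\sum_t 1/(tf(t)^2)<\infty$. A regularizer that is not steep restores the rate $\mathcal O(1/\sqrt t)$.

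## 1 Introduction

A model is often trained on one population and used on several others. Group distributionally robust optimization (GDRO) prepares for this by minimizing the largest of the risks $R_i(\mathbf w)=\mathbb E_{\mathbf z\sim\mathcal P_i}[\ell(\mathbf w;\mathbf z)]$, $i\in[m]$, over a set $\mathcal W\subset\mathbb R^d$ (Sagawa et al., 2020). One noisy distribution can dominate that maximum, so Agarwal and Zhang (2022) subtract from each risk its minimum $R_i^*$ over $\mathcal W$. The result is minimax excess risk optimization (MERO):

$$\phi^*=\min_{\mathbf w\in\mathcal W}\max_{\mathbf q\in\Delta_m}\phi(\mathbf w,\mathbf q),\qquad \phi(\mathbf w,\mathbf q)=\sum_{i=1}^m q_i\,[R_i(\mathbf w)-R_i^*], \tag{1}$$

where $\Delta_m$ is the probability simplex.

The iterates of stochastic mirror descent (SMD) on (1) need not converge, so the method returns an average. Zhang et al. (2024) weight every iterate by its step size and obtain an anytime rate of $1/\sqrt t$ up to logarithms. Gu and Xu (2024) use function values in place of gradients, discard the first half of the iterates, and state the rate $\mathcal O(1/\sqrt t)$. Both update $\mathbf q$ with the entropy. We ask: *which averages of these iterates solve MERO, and how accurate is the best one?*

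Theorem 5 answers the first part by a concavity criterion. For example, weights proportional to $j^p$ on the $j$-th iterate, with $p>-1$, work if and only if $p\le-1/2$. Theorem 8 answers the second part: no weights improve the worst-case order of the classical bound.

Both results come from the memory of the update for $\mathbf q$. A group that has been served well for a long time receives almost no weight. It can then be served badly for a comparable time before the algorithm reacts. These two periods cancel in the step-weighted average, and an average that favors recent iterates loses the cancellation.

### 1.1 Related Works

For GDRO, Soma et al. (2022) proved an $\Omega(\sqrt{m/T})$ lower bound for $T$ samples. For MERO, Zhang et al. (2024) obtained the rate $\mathcal O(\sqrt{(\ln m)/T})$ when the number $T$ of iterations is known, and the anytime rate $\mathcal O((\ln^2t+\ln^{1/2}m\,\ln^{3/2}t)/\sqrt t)$. Gu and Xu (2024) combined the anytime scheme with two-point gradient estimators, including that of Duchi et al. (2015).

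Favoring recent iterates is a standard way to sharpen rates. Nemirovski et al. (2009) analyzed tail averages for decreasing step sizes when the Bregman distance is bounded. Rakhlin et al. (2012) used tail averages to remove a logarithm in strongly convex minimization. Gao et al. (2021) analyzed increasing weights for saddle-point problems, with constants that involve the supremum of the Bregman distance. For the entropy this supremum is infinite.

The closest negative results concern regret and individual iterates. Orabona and Pál (2018) showed that online mirror descent with decreasing steps and an unbounded Bregman distance can have linear regret against an adversary. Dual averaging (Nesterov, 2009) and stabilization (Fang et al., 2022) avoid this. Cai et al. (2024, 2025) traced slow last-iterate and random-iterate convergence in games to a lack of forgetfulness, which is also our mechanism. Their games depend on the horizon. Theorem 5 concerns averages, and its instance is fixed and has i.i.d. data.

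Finally, several works study the cost of not knowing the horizon in stochastic gradient descent (SGD). Kornowski and Shamir (2026) proved that no horizon-free schedule makes the last iterate optimal. Ou and Wang (2026) gave a logarithmic lower bound for inverse-square-root steps with uniform averaging. Li et al. (2026) obtained the condition $\sum_jf(2^j)^{-2}<\infty$ for time-uniform confidence bounds on smooth convex objectives. Corollary 9 has an equivalent condition, but for expected error in a saddle-point problem and for every output in the convex hull of the iterates. We know of no earlier lower bound of this kind for mirror descent-ascent.

## 2 Preliminaries

### 2.1 Notations

We write $\|\cdot\|$ for the Euclidean norm, $\Pi_A$ for the projection onto $A$, and $x_\pm=\max\{\pm x,0\}$. The first $t$ rounds generate the $\sigma$-field $\mathcal F_t$, and $\mathbb E_t=\mathbb E[\,\cdot\mid\mathcal F_t]$. For deterministic step sizes $\eta_j>0$, let

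$$S_t=\sum_{j\le t}\eta_j,\qquad V_t=\sum_{j\le t}\eta_j^2.$$

The *standard schedule* is $\eta_t=\eta_0/\sqrt{t+1}$. The probability vector $\pi^{k,t}$ has entries proportional to $\eta_j$ for $k\le j\le t$, and zero elsewhere. The error and the duality gap are

$$\operatorname{err}(\mathbf w)=\max_i[R_i(\mathbf w)-R_i^*]-\phi^*,\qquad \epsilon_\phi(\mathbf w,\mathbf q)=\max_{\mathbf q'}\phi(\mathbf w,\mathbf q')-\min_{\mathbf w'}\phi(\mathbf w',\mathbf q).$$

Since $0\le\operatorname{err}(\mathbf w)\le\epsilon_\phi(\mathbf w,\mathbf q)$, we prove upper bounds for the gap and lower bounds for the error.

### 2.2 Zeroth-Order Gradient Estimator

Let $\mathbf u,\mathbf v\in\mathbb R^d$ be independent. Each is standard Gaussian, uniform on the sphere of radius $\sqrt d$, or uniform on the ball of radius $\sqrt{d+2}$, so that $\mathbb E[\mathbf v\mathbf v^\top]=I$. For $\mu_1\ge0$ and $\mu_2>0$, define

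$$\hat\nabla\ell(\mathbf w;\mathbf z)=\frac{\ell(\mathbf w+\mu_1\mathbf u+\mu_2\mathbf v;\mathbf z)-\ell(\mathbf w+\mu_1\mathbf u;\mathbf z)}{\mu_2}\,\mathbf v. \tag{2}$$

This is the non-smooth estimator used by Gu and Xu (2024). Their smooth estimator is the case $\mu_1=0$ with $\mathbf v$ on the sphere. For an affine loss with slope $\mathbf z$, (2) equals $\mathbf v\mathbf v^\top\mathbf z$, whatever the smoothing parameters are.

In the *first-order version*, $\hat\nabla\ell(\mathbf w;\mathbf z)$ is instead a subgradient of $\ell(\cdot;\mathbf z)$. Every statement covers both versions unless it says otherwise.

## 3 Averaging in the Zeroth-Order Stochastic Mirror Descent Algorithm

We use Euclidean steps on $\mathcal W$. On $\Delta_m$ we use the regularizer $\sum_i\theta(q_i)$, with Bregman distance $B$. The function $\theta$ is continuous and strongly convex on $[0,1]$ and continuously differentiable on $(0,1]$. It is *steep* if $\theta'(0+)=-\infty$, as for the entropy $\theta(s)=s\ln s$. Convexity gives

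$$s\,\theta'(s)\ge\theta(s)-\theta(0)\to0\qquad(s\downarrow0). \tag{3}$$

**Algorithm 1 (ZO-SMD with general averaging).** Fix $a,b>0$, a batch size $r$ and a point $\mathbf w_1\in\mathcal W$. Set $\mathbf w_1^{(i)}=\mathbf w_1$ and $\mathbf q_1=(1/m,\dots,1/m)$. For $t=1,2,\dots$:

1. Draw $r$ pairs $(\mathbf u,\mathbf v)$, and draw samples $\mathbf z_{t,i}^{(1)},\dots,\mathbf z_{t,i}^{(r)}$ from each $\mathcal P_i$. Let $\hat\nabla\ell(\cdot;\mathcal P_i)$ be the mean of the $r$ estimators (2), with parameters $\mu_{1,t},\mu_{2,t}$.
2. For each $i$, form the reference point $\bar{\mathbf w}_t^{(i)}=\sum_j\pi_j^{\lceil t/2\rceil,t}\mathbf w_j^{(i)}$, and set $\mathbf w_{t+1}^{(i)}=\Pi_{\mathcal W}\big(\mathbf w_t^{(i)}-b\eta_t\hat\nabla\ell(\mathbf w_t^{(i)};\mathcal P_i)\big)$.
3. Compute
$$\hat{\mathbf g}_t=\sum_iq_{t,i}\hat\nabla\ell(\mathbf w_t;\mathcal P_i),\qquad g_{t,i}=\frac1r\sum_{k=1}^r\big[\ell(\mathbf w_t;\mathbf z_{t,i}^{(k)})-\ell(\bar{\mathbf w}_t^{(i)};\mathbf z_{t,i}^{(k)})\big].$$
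4. Update
$$\mathbf w_{t+1}=\Pi_{\mathcal W}(\mathbf w_t-\eta_t\hat{\mathbf g}_t),\qquad \mathbf q_{t+1}=\operatorname*{argmin}_{\mathbf q\in\Delta_m}\{-a\eta_t\langle\mathbf g_t,\mathbf q\rangle+B(\mathbf q,\mathbf q_t)\}.$$
5. Output $(\bar{\mathbf w}_t,\bar{\mathbf q}_t)=\sum_{j\le t}\lambda_{t,j}(\mathbf w_j,\mathbf q_j)$, where $\lambda_t\in\Delta_t$.

In the Euclidean setup, both algorithms of Gu and Xu (2024) are Algorithm 1 with the entropy, the standard schedule and $\lambda_t=\pi^{\lceil t/2\rceil,t}$. We also allow *exact references*, where $\bar{\mathbf w}_t^{(i)}$ is replaced by a minimizer of $R_i$.

### 3.1 The Averages That Converge

In this section, we characterize the convergent averages under the standard schedule.

#### 3.1.1 Technical Preparation

The following assumptions hold throughout the paper.

**Assumption 1.** The set $\mathcal W$ is convex and compact, with diameter at most $D$. Each $\ell(\cdot;\mathbf z)$ is convex and $G$-Lipschitz on $\mathbb R^d$, and the risks are finite.

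**Assumption 2.** We have $\eta_t\le\bar\eta$ and $\mu_{1,t}+\mu_{2,t}\le\bar\mu\eta_t$. Either $(\eta_t)$ is nonincreasing or the references are exact.

The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,m,r,G,D,a,b,\theta,\bar\eta,\bar\mu$, and on $\eta_0$ when the standard schedule is assumed. Lemmas 1–3 collect standard arguments in the form we need.

**Lemma 1.** *The estimator (2) has norm at most $G\|\mathbf v\|^2$. In round $t$, for all $\mathbf w,\mathbf w'\in\mathcal W$,*
$$\langle\mathbb E\hat\nabla\ell(\mathbf w;\mathcal P_i),\mathbf w-\mathbf w'\rangle\ge R_i(\mathbf w)-R_i(\mathbf w')-C\eta_t.$$

**Proof.** The norm bound and the first-order case are immediate. For (2), condition on $\mathbf u$ and $\|\mathbf v\|$. Let $\tilde R$ be the average of $R_i(\cdot+\mu_1\mathbf u)$ over balls of radius $\mu_2\|\mathbf v\|$. By the divergence theorem, as in Flaxman et al. (2005), the conditional mean of (2) is $(\|\mathbf v\|^2/d)\nabla\tilde R(\mathbf w)$. The function $\tilde R$ is convex and lies within $G(\mu_1\|\mathbf u\|+\mu_2\|\mathbf v\|)$ of $R_i$. Apply its gradient inequality and use $\mathbb E\|\mathbf v\|^2=d$. ∎

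Call a martingale $M$ with $M_0=0$ an *$\eta$-martingale* if $\mathbb E(M_j-M_{j-1})^2\le C\eta_j^2$ for all $j$.

**Lemma 2.** *If $M$ is an $\eta$-martingale and $K,K'>0$, then*
$$\mathbb P(\exists k:|M_k|\ge K+K'V_k)\le C/(KK').$$

**Proof.** The Hájek–Rényi inequality for martingales (Chow, 1960) states that, for positive nondecreasing $\beta_k$,
$$\mathbb P(\exists k:|M_k|\ge\beta_k)\le\sum_k\mathbb E(M_k-M_{k-1})^2/\beta_k^2.$$
Here the sum is at most $C\int_0^\infty(K+K'x)^{-2}dx=C/(KK')$. ∎

Let $e_{j,i}=R_i(\bar{\mathbf w}_j^{(i)})-R_i^*\ge0$. Then $\mathbb E_{j-1}g_{j,i}=R_i(\mathbf w_j)-R_i^*-e_{j,i}$ and $|g_{j,i}|\le GD$.

**Lemma 3.** *(a) For each $i$ there is an $\eta$-martingale $M$ with $\sum_{j\le k}\eta_je_{j,i}\le C(1+V_k)+M_k$ for all $k$. Under the standard schedule, $\mathbb Ee_{j,i}\le C\eta_j$.*

*(b) If $\lambda_t=\pi^{k,t}$, then*
$$\mathbb E\epsilon_\phi(\bar{\mathbf w}_t,\bar{\mathbf q}_t)\le C\,\frac{1+\mathbb E\max_{\mathbf q}B(\mathbf q,\mathbf q_k)+\sum_{j=k}^t\big(\eta_j^2+\eta_j\sum_i\mathbb Ee_{j,i}\big)}{\sum_{j=k}^t\eta_j}. \tag{4}$$
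*In particular, $\lambda_t=\pi^{1,t}$ gives*
$$\mathbb E\epsilon_\phi(\bar{\mathbf w}_t,\bar{\mathbf q}_t)\le C(1+V_t)/S_t. \tag{5}$$

**Proof.** (a) Exact references have $e_{j,i}=0$, so suppose the steps are nonincreasing. Let $E_j=R_i(\mathbf w_j^{(i)})-R_i^*$, and let $X_j$ be the squared distance from $\mathbf w_j^{(i)}$ to a fixed minimizer of $R_i$. Lemma 1 gives
$$\mathbb E_{j-1}X_{j+1}\le X_j-2b\eta_jE_j+C\eta_j^2.$$
Since $\mathbb E(X_{j+1}-X_j)^2\le C\eta_j^2$, the differences $X_{j+1}-\mathbb E_{j-1}X_{j+1}$ are increments of an $\eta$-martingale. Summing gives, for an $\eta$-martingale $M'$,
$$\sum_{j=l}^k\eta_jE_j\le C\Big(1+\sum_{j=l}^k\eta_j^2\Big)+M'_k-M'_{l-1}. \tag{6}$$
Taking $l=\lceil k/2\rceil$ and using convexity proves the claim for the standard schedule.

In general $\sum_{l=\lceil j/2\rceil}^j\eta_l\ge j\eta_j/2$, so convexity gives
$$\sum_{j\le k}\eta_je_{j,i}\le\sum_{l\le k}\eta_lE_l\sum_{j=l}^{2l}\frac2j\le4\sum_{l\le k}\eta_lE_l.$$
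Now apply (6) to the first $k$ rounds.

(b) The one-step inequalities of mirror descent (Nemirovski et al., 2009, Lemma 2.1) are
$$\eta_j\langle\hat{\mathbf g}_j,\mathbf w_j-\mathbf w\rangle\le\tfrac12\|\mathbf w_j-\mathbf w\|^2-\tfrac12\|\mathbf w_{j+1}-\mathbf w\|^2+\tfrac12\eta_j^2\|\hat{\mathbf g}_j\|^2,$$
$$a\eta_j\langle\mathbf g_j,\mathbf q-\mathbf q_j\rangle\le B(\mathbf q,\mathbf q_j)-B(\mathbf q,\mathbf q_{j+1})+C\eta_j^2.$$
Put $\mathbf x=(\mathbf w,\mathbf q)$, $\mathbf h_j=(\hat{\mathbf g}_j,-\mathbf g_j)$ and $\mathbf n_j=\mathbb E_{j-1}\mathbf h_j-\mathbf h_j$. By Lemma 1,
$$\phi(\mathbf w_j,\mathbf q)-\phi(\mathbf w,\mathbf q_j)\le\langle\mathbf h_j,\mathbf x_j-\mathbf x\rangle+\langle\mathbf n_j,\mathbf x_j-\mathbf x_1\rangle+\langle\mathbf n_j,\mathbf x_1-\mathbf x\rangle+C\eta_j+\sum_ie_{j,i}.$$
Multiply by $\eta_j$, sum from $k$ to $t$, maximize over $\mathbf x$ and take expectations. The first term telescopes, and the second has mean zero. The third contributes at most $C\,\mathbb E\|\sum_j\eta_j\mathbf n_j\|\le C(1+\sum_j\eta_j^2)$. Convexity-concavity of $\phi$ gives (4), and part (a) gives (5). ∎

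The next lemma expresses the memory of the group weights. For $m=3$, define the *slack* of the third group by
$$h(\mathbf w)=\tfrac12\sum_{i=1}^2[R_i(\mathbf w)-R_i^*]-[R_3(\mathbf w)-R_3^*].$$

**Lemma 4.** *Let $m=3$, let $\theta$ be steep and let $K>0$. With probability at least $1-C/K^2$,*
$$\theta'(q_{k+1,3})\le\theta'(1)-a\sum_{j\le k}\eta_jh(\mathbf w_j)+K(1+V_k)\quad\text{for all }k. \tag{7}$$

**Proof.** Steepness keeps every $\mathbf q_j$ in the relative interior of $\Delta_3$. The optimality condition therefore says that $\theta'(q_{j+1,i})-\theta'(q_{j,i})-a\eta_jg_{j,i}$ does not depend on $i$. As $\mathbf q_1$ is uniform,
$$\frac{\theta'(q_{k+1,1})+\theta'(q_{k+1,2})}2-\theta'(q_{k+1,3})=a\sum_{j\le k}\eta_j\Big(\frac{g_{j,1}+g_{j,2}}2-g_{j,3}\Big).$$
The left side is at most $\theta'(1)-\theta'(q_{k+1,3})$. The bracket on the right is bounded and has conditional mean at least $h(\mathbf w_j)-(e_{j,1}+e_{j,2})/2$.

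By Lemma 3(a), the right side is thus at least $a\sum_{j\le k}\eta_jh(\mathbf w_j)-C_0(1+V_k)-|M_k|$, for a constant $C_0$ and an $\eta$-martingale $M$. For $K\ge2C_0$, apply Lemma 2 with both parameters equal to $K/2$. For smaller $K$ the claim is trivial once $C\ge4C_0^2$. ∎

#### 3.1.2 Convergence Analysis

A *profile* is a nondecreasing right-continuous function $F$ on $[0,1]$ with $F(0)=0$ and $F(1)=1$. Deterministic weights $(\lambda_t)$ have profile $F$ if
$$\sum_{j\le t}\big|\lambda_{t,j}-[F(S_j/S_t)-F(S_{j-1}/S_t)]\big|\to0.$$
Thus $F(s)$ is the limiting weight given to the first fraction $s$ of the run, with time measured by $S_j$. Under the standard schedule $S_j\sim2\eta_0\sqrt j$, which gives the following examples.

| Weights | Profile $F(s)$ | Concave? |
|---|---|---|
| Step-weighted, $\pi^{1,t}$ | $s$ | yes |
| Tail, $\pi^{\lceil t/2\rceil,t}$ | $(s-2^{-1/2})_+/(1-2^{-1/2})$ | no |
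| Uniform | $s^2$ | no |
| Proportional to $j^p$, $p>-1$ | $s^{2p+2}$ | iff $p\le-1/2$ |
| Last iterate | $\mathbf 1\{s=1\}$ | no |

**Instance A.** Let $\mathbf w=(x,y)\in[-1,1]^2$, $\mathbf w_1=\mathbf 0$ and $\ell(\mathbf w;\mathbf z)=2+\langle\mathbf z,\mathbf w\rangle$. With a fair sign $\xi\in\{-1,1\}$, the three groups have samples
$$\mathbf z=(1,\xi),\qquad \mathbf z=(-1,\xi),\qquad \mathbf z=(0,1+\xi).$$
Their excess risks are $1+x$, $1-x$ and $1+y$. Hence $\phi^*=1$, $\operatorname{err}(\mathbf w)=\max\{|x|,y\}$ and $h(\mathbf w)=-y$.

**Theorem 5.** *Let $\theta$ be steep, use the standard schedule, and let the weights have profile $F$.*

*(a) If $F$ is concave, then $\mathbb E\epsilon_\phi(\bar{\mathbf w}_t,\bar{\mathbf q}_t)\to0$ on every instance.*

*(b) If $F$ is not concave, there are $\kappa,p_0>0$ such that, on Instance A,*
$$\liminf_{t\to\infty}\mathbb P\big(\operatorname{err}(\bar{\mathbf w}_t)\ge\kappa\big)\ge p_0\qquad\text{and}\qquad\limsup_{t\to\infty}\operatorname{err}(\bar{\mathbf w}_t)\ge\kappa\quad\text{almost surely}.$$

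**Proof.** (a) The gap is Lipschitz, so we may assume $\lambda_{t,j}=F(S_j/S_t)-F(S_{j-1}/S_t)$. By concavity, $p_j=\lambda_{t,j}/\eta_j$ is nonincreasing. With $p_{t+1}=0$,
$$\lambda_t=\sum_{k\le t}\omega_k\pi^{1,k},\qquad\omega_k=(p_k-p_{k+1})S_k\ge0,\qquad\sum_k\omega_k=1.$$
The gap is convex, so (5) bounds its expectation by $C\sum_k\omega_k(1+V_k)/S_k$. For fixed $n$ we have $\sum_{k\le n}\omega_k\le F(S_n/S_t)\to0$. Since $(1+V_k)/S_k\to0$, the claim follows.

(b) We choose a path for $y$ that keeps the accumulated slack positive but has a bad average. We then show that the noise follows this path with probability bounded away from zero. The change of measure is a discrete form of a standard argument for support theorems (cf. Stroock and Varadhan, 1972).

*(1) The target path.* Since $F$ is not concave, there are adjacent intervals $I_1,I_2\subset(0,1]$, each open on the left and closed on the right, with $I_1$ first, such that
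$$\chi=\frac{\mathbf 1_{I_2}}{|I_2|}-\frac{\mathbf 1_{I_1}}{|I_1|}\qquad\text{satisfies}\qquad\int\chi\,dF>0.$$
Also $\int_0^s\chi\le0$ for every $s$. The function $\chi_\omega(s)=\omega^{-1}\int_{s-\omega}^s\chi$ is Lipschitz and has the same property. As $\omega\downarrow0$ it converges to $\chi$ pointwise and boundedly, because $\chi$ is left-continuous.

Fix $\omega$ with $\int\chi_\omega\,dF>0$. Scaling $\chi_\omega$ down and subtracting a constant gives a Lipschitz function $\gamma:[0,1]\to[-1,1]$ and a number $\kappa>0$ with
$$\int_0^s\gamma\le-\kappa s\quad(0\le s\le1),\qquad\int\gamma\,dF=4\kappa. \tag{8}$$
Choose $\sigma\in(0,1/3)$ with $F(3\sigma)\le\kappa/2$, and put $\alpha=\kappa\sigma/24$.

*(2) The change of measure.* Fix $K\ge1$ and let $t$ be large. Write
$$s_j=S_j/S_t,\qquad\gamma_j=\gamma(s_j),\qquad\zeta_j=y_j-\gamma_j\in[-2,2].$$
Let $t_0$ and $t_1$ be the first indices with $s_j\ge\alpha$ and $s_j\ge\sigma$, respectively. For large $t$ we have $s_{t_0}\le2\alpha$ and $s_{t_1}\le2\sigma$. The schedule satisfies
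$$\eta_0^2/2\le\eta_jS_j\le2\eta_0^2. \tag{9}$$

Define a law $\mathbb Q$ on the first $t$ rounds by changing only the signs $\xi$ in rounds $t_0\le j\le t$. Given the past, the $3r$ signs of such a round are independent of each other and of the directions, and have mean $K\eta_j\zeta_j$. This mean lies in $(-1,1)$ for large $t$.

A sign with mean $\beta$ has Kullback–Leibler divergence at most $\beta^2$ from a fair sign. The chain rule and (9) give
$$\mathrm{KL}(\mathbb Q\|\mathbb P)\le12rK^2\sum_{j=t_0}^t\eta_j^2\le12rK^2\eta_{t_0}S_t\le\frac{24rK^2\eta_0^2}{\alpha}=:L_K.$$
By data processing, every event $E\in\mathcal F_t$ satisfies
$$\mathbb Q(E)\ln\frac1{\mathbb P(E)}\le L_K+\ln2. \tag{10}$$

*(3) Tracking the path.* Under $\mathbb Q$, for $j\ge t_0$, the $y$-coordinate of $\hat{\mathbf g}_j$ is $q_{j,3}+K\eta_j\zeta_j+n_j$. Here $n_j$ has conditional mean zero and conditional second moment at most $C$. For $t_0\le j<t$, the tracking error before projection is
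$$\tilde\zeta_{j+1}=(1-K\eta_j^2)\zeta_j-\eta_jq_{j,3}-\eta_jn_j+(\gamma_j-\gamma_{j+1}).$$
Since $\gamma_{j+1}\in[-1,1]$, projection gives $(\zeta_{j+1})_\pm\le(\tilde\zeta_{j+1})_\pm$. By (9), $|\gamma_j-\gamma_{j+1}|\le C_\gamma\eta_j^2$, where $C_\gamma$ denotes constants independent of $K$ and $t$.

We use the inequality $(u+v)_+^2\le u_+^2+2u_+v+v^2$. For the positive part, the term $-\eta_jq_{j,3}\le0$ can be dropped. Hence
$$\mathbb E_{\mathbb Q}(\zeta_{j+1})_+^2\le(1-K\eta_j^2)\,\mathbb E_{\mathbb Q}(\zeta_j)_+^2+C_\gamma\eta_j^2.$$
For the negative part, let $A_j=\{q_{l,3}\le\eta_l\text{ for all }t_1\le l\le j\}\in\mathcal F_{j-1}$. These events decrease, and for $j\ge t_1$ we have $\eta_jq_{j,3}\le\eta_j^2$ on $A_j$. So $\mathbb E_{\mathbb Q}[(\zeta_j)_-^2\mathbf 1_{A_j}]$ obeys the same recursion from $t_1$ on.

By (9), $\sum_{l=k}^{j-1}\eta_l^2\ge\eta_0^2(s_j-s_k)/2$. Solving the two recursions gives
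$$\mathbb E_{\mathbb Q}(\zeta_j)_+\le\varepsilon_K\quad(s_j\ge3\alpha),\qquad\mathbb E_{\mathbb Q}[(\zeta_j)_-\mathbf 1_{A_t}]\le\varepsilon_K\quad(s_j\ge3\sigma), \tag{11}$$
where $\varepsilon_K^2=4e^{-K\eta_0^2\alpha/2}+C_\gamma/K$ tends to zero as $K\to\infty$.

*(4) The third group is ignored.* Let $E_1$ be the event $\sum_{j:s_j\ge3\alpha}\eta_j(\zeta_j)_+\le\kappa\sigma S_t/4$. By (11) and Markov's inequality, $\mathbb Q(E_1^c)\le4\varepsilon_K/(\kappa\sigma)$. On $E_1$, uniformly in $t_1-1\le k<t$, (8) gives
$$\frac1{S_t}\sum_{j\le k}\eta_jy_j\le\int_0^{s_k}\gamma+o(1)+6\alpha+\frac{\kappa\sigma}4\le-\frac{\kappa\sigma}3$$
for large $t$.

Let $E_2$ be the event that (7) holds for $k<t$ with $t^{1/4}$ in place of $K$. Lemma 4 gives $\mathbb P(E_2^c)\to0$, so (10) gives $\mathbb Q(E_2^c)\to0$.

Recall that $h=-y$, $V_t=\mathcal O(\ln t)$ and $S_t\asymp\sqrt t$. On $E_1\cap E_2$, for large $t$ and $t_1\le j\le t$,
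$$\theta'(q_{j,3})\le-a\kappa\sigma S_t/4<\theta'(\eta_t),$$
where the last inequality follows from (3) and (9). Thus $q_{j,3}<\eta_t\le\eta_j$, and $A_t$ holds.

*(5) Conclusion.* Let $E_3$ be the event $\sum_{j:s_j\ge3\sigma}\lambda_{t,j}(\zeta_j)_-\le\kappa$. By (11), $\mathbb Q(A_t\setminus E_3)\le\varepsilon_K/\kappa$. Together with step (4), this lets us fix $K$ so that $\mathbb Q(E_3)\ge1/2$ for all large $t$. On $E_3$, for large $t$,
$$\operatorname{err}(\bar{\mathbf w}_t)\ge\sum_j\lambda_{t,j}y_j\ge\int\gamma\,dF-2F(3\sigma)-\kappa-o(1)\ge\kappa.$$
By (10), $\mathbb P(E_3)\ge p_0:=e^{-2L_K}/4$. This proves the first claim.

For the second, fix $n$ and an event $E\in\mathcal F_n$ with $\mathbb P(E)>0$. Steps (2)–(5) apply to $\mathbb P(\cdot\mid E)$ with the same $K$, because $t_0>n$ eventually and $\mathbb P(E_2^c\mid E)\to0$. So the event $I$ that $\operatorname{err}(\bar{\mathbf w}_t)\ge\kappa$ infinitely often satisfies $\mathbb P(I\mid E)\ge p_0$. Hence $\mathbb P(I\mid\mathcal F_n)\ge p_0$ almost surely for every $n$, and Lévy's zero-one law gives $\mathbb P(I)=1$. ∎

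Instance A satisfies all the assumptions of Gu and Xu (2024), and the tail profile is not concave. Their Theorems 3 and 7, as stated in the August 2024 version, are therefore false for every batch size. Telescoping from round $k=\lceil t/2\rceil$ leaves the Bregman distance to the $k$-th iterate, as in (4), and their proofs replace it by the distance to the first iterate. For the entropy, $\max_{\mathbf q}B(\mathbf q,\mathbf q_k)=\max_i\ln(1/q_{k,i})$, which reaches order $\sqrt t$ in step (4).

When $\theta$ is not steep, the classical argument for bounded Bregman distances applies and recovers their rate.

**Theorem 6.** *Let $\theta$ be not steep and use the standard schedule. If the weights are deterministic and $\lambda_{t,j}/\eta_j$ is nondecreasing in $j$, then*
$$\mathbb E\epsilon_\phi(\bar{\mathbf w}_t,\bar{\mathbf q}_t)\le C\Big(\frac{\lambda_{t,t}}{\eta_t}+\sum_{j\le t}\lambda_{t,j}\eta_j\Big).$$
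*In particular, tail and uniform averages attain $\mathcal O(1/\sqrt t)$.*

**Proof.** Now $\theta'$ is bounded, so $B\le C$. By Lemma 3, the weights $\pi^{k,t}$ have expected gap at most $C(1+V_t-V_{k-1})/(S_t-S_{k-1})$. With $p_j=\lambda_{t,j}/\eta_j$ and $p_0=0$,
$$\lambda_t=\sum_{k\le t}(p_k-p_{k-1})(S_t-S_{k-1})\,\pi^{k,t}$$
is a convex combination. Convexity of the gap gives the bound $C(p_t+\sum_jp_j\eta_j^2)$. Tail and uniform weights satisfy $\lambda_{t,j}\le C/t$, which proves the last claim. ∎

Theorems 5 and 6 leave no intermediate case. Tail averaging converges at the rate $\mathcal O(1/\sqrt t)$ if $\theta'(0+)$ is finite, and otherwise fails to converge on Instance A. Replacing the entropy by $\theta(s)=(s+1/m)\ln(s+1/m)$ is thus enough to repair ZO-SMD.

### 3.2 The Best Rate of Any Average

In this section, $\theta$ is steep and the step sizes are subject only to Assumption 2. Define
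$$U_t=\min\Big\{1,\ \min_{k\le t}\frac{1+V_k}{S_k}\Big\}.$$
The gap never exceeds $GD$. So by (5), the weights $\pi^{1,k}$ with the best $k\le t$ have expected gap at most $CU_t$. We show that this cannot be improved.

#### 3.2.1 Technical Preparation

**Instance B.** Let $0<\rho\le1/16$ and $0<\delta\le1$. Take
$$\mathbf w=(x,y,y')\in[-1,1]\times[0,1]\times[0,2],\qquad\mathbf w_1=(0,1,2).$$
The loss is $\langle\mathbf z,\mathbf w\rangle$ plus a constant. With a fair sign $\xi$, the three groups have samples
$$(1,\ 2\rho+\xi,\ \rho+\xi),\qquad(-1,\ 2\rho+\xi,\ \rho+\xi),\qquad(0,\ -1-\delta+\xi,\ \rho+\xi).$$
Assumption 1 holds with $G=D=4$. The excess risks are $1\pm x+2\rho y+\rho y'$ and $(1+\delta)(1-y)+\rho y'$. The point $(0,\delta,0)$ shows that $\phi^*\le1+2\rho\delta$. Since $\rho y'$ is common to all three groups,
$$\operatorname{err}(\mathbf w)\ge\rho y'+(\delta/2-2y)_+,\qquad h(\mathbf w)\ge y-\delta. \tag{12}$$
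Write $\hat g_{j,y}$ and $\hat g_{j,y'}$ for the last two coordinates of $\hat{\mathbf g}_j$. Then
$$2\rho-3q_{j,3}\le\mathbb E_{j-1}\hat g_{j,y}\le2\rho,\qquad\mathbb E_{j-1}\hat g_{j,y'}=\rho. \tag{13}$$

By (12), an accurate point needs $y$ to be much larger than $y'$. Only the third group pushes in that direction. The next lemma shows that noise at the boundary $y=0$ creates enough slack to keep this group's weight small. Let $k_0$ be the first index with $S_{k_0}\ge1/(16\rho)$, or $k_0=\infty$ if there is none.

**Lemma 7.** *There is a constant $\rho>0$ with the following property. Suppose $\eta_j\le\rho^2$ for all $j$, and let $\delta=U_t$. Then, on Instance B, $\mathbb Ey'_{j+1}\ge c\eta_j$ for all $j$. Moreover, with probability at least $3/4$,*
$$y'_j\ge1\quad(j\le k_0+1),\qquad q_{j,3}\le\rho/3\quad(k_0<j\le t). \tag{14}$$

**Proof.** All constants in this proof are independent of $\rho$ and $\delta$. We decrease $\rho$ finitely many times.

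*(1) The noise is non-degenerate.* Let $n$ be $\hat g_{j,y}$ or $\hat g_{j,y'}$ minus its conditional mean. The coefficient of the $k$-th sign of group $i$ is $q_{j,i}/r$ times a factor of mean one that depends only on the directions. Hence $\mathbb E_{j-1}n^2\ge\|\mathbf q_j\|^2/r\ge1/(3r)$. Lemma 1 gives $\mathbb E_{j-1}n^4\le C$. By Hölder's inequality,
$$\mathbb E_{j-1}n_-=\tfrac12\mathbb E_{j-1}|n|\ge\frac{(\mathbb E_{j-1}n^2)^{3/2}}{2(\mathbb E_{j-1}n^4)^{1/2}}\ge c.$$
For small $\rho$, (13) then gives
$$\mathbb E_{j-1}(\hat g_{j,y})_-\ge c,\qquad\mathbb E_{j-1}(\hat g_{j,y'})_-\ge c. \tag{15}$$
Now $y'_{j+1}\ge\min\{2,\eta_j(\hat g_{j,y'})_-\}$ and $\min\{2,u\}\ge u-u^2/8$. Thus $\mathbb Ey'_{j+1}\ge c\eta_j-C\eta_j^2$, which proves the first claim for small $\rho$.

*(2) The initial phase.* We have $S_{k_0}\le1/(8\rho)$ and $V_{k_0}\le\rho/8$. Since $y_1=1$ and $1-y_{j+1}\le(1-y_j+\eta_j\hat g_{j,y})_+$,
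$$1-y_j\le\max_{l\le j}\sum_{i=l}^{j-1}\eta_i\hat g_{i,y}.$$
For $j\le k_0+1$, the conditional means contribute at most $2\rho S_{k_0}\le1/4$. By Kolmogorov's maximal inequality, the martingale part contributes at most $1/4$ for all these $j$, except with probability $CV_{k_0}\le C\rho$. The same argument applies to $2-y'_j$. So for small $\rho$, with probability at least $0.95$,
$$y_j\ge1/2\quad\text{and}\quad y'_j\ge1\qquad(j\le k_0+1). \tag{16}$$
This finishes the proof if $k_0=\infty$. Otherwise put $Y_k=\sum_{j\le k}\eta_jy_j$. On the event (16), $\rho Y_k\ge1/32$ for $k\ge k_0$.

*(3) Slack created by the noise.* Let $\Psi(y)=y^2(3-2y)$ on $[0,1]$, extended by constants to $\mathbb R$. Then $\Psi\circ\Pi_{[0,1]}=\Psi$, the derivative $\Psi'$ is $6$-Lipschitz, and $0\le\Psi'(y)\le6y$ on $[0,1]$. Moreover, $\Psi$ is convex on $(-\infty,1/2]$ and $\Psi''\ge2$ on $(0,1/3)$.

Put $u=-\eta_j\hat g_{j,y}$ and $T=\Psi(y_j+u)-\Psi(y_j)-\Psi'(y_j)u$. Always $T\ge-3u^2$. There are two cases.

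- If $y_j<1/4$, then $T\ge u_+^2$ whenever $u\le1/12$. Hence $T\ge u_+^2-48|u|^3$ for every $u$. By (15), $\mathbb E_{j-1}T\ge c\eta_j^2$ for small $\rho$.
- If $y_j\ge1/4$, then $\mathbb E_{j-1}T\ge-C\eta_j^2$ and $\eta_j^2\le4\rho\eta_jy_j$.

Also $\Psi'(y_j)\mathbb E_{j-1}u\ge-12\rho\eta_jy_j$ by (13). In both cases, therefore,
$$\mathbb E_{j-1}\Psi(y_{j+1})-\Psi(y_j)\ge c\eta_j^2-C\rho\eta_jy_j.$$
Sum over $j$ and use $\Psi(y_{k+1})\le1=\Psi(y_1)$. This gives $C\rho Y_k\ge cV_k+M_k$ for an $\eta$-martingale $M$.

By Lemma 2, there is a constant $K_1$ such that, with probability at least $0.9$, we have $C\rho Y_k\ge cV_k/2-K_1$ for all $k$. Combining this with $\rho Y_k\ge1/32$ gives, for a constant $c_1>0$,
$$Y_k\ge c_1(1+V_k)/\rho\qquad(k\ge k_0). \tag{17}$$

*(4) The weight of the third group.* Choose a constant $K_2$ for which (7) has probability at least $0.9$. Since $\delta=U_t$, we have $\delta S_k\le1+V_k$ for $k\le t$. By (12) and (17), for $k_0\le k\le t$,
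$$\theta'(q_{k+1,3})\le\theta'(1)-\Big(\frac{ac_1}\rho-a-K_2\Big)(1+V_k)\le-\frac{ac_1}{2\rho}<\theta'(\rho/3).$$
The last two inequalities hold for small $\rho$, the final one by (3). Hence $q_{k+1,3}<\rho/3$. The three exceptional events have total probability at most $1/4$. ∎

#### 3.2.2 Complexity Analysis

Call a schedule *regular* if it is nonincreasing and $1/\eta_{j+1}-1/\eta_j\to0$. This includes $\eta_j=\eta_0(j+1)^{-p}$ for every $0\le p<1$.

**Theorem 8.** *Let $\theta$ be steep. For every $t$ there is an instance with affine losses, $d=m=3$ and $G=D=4$, on which the following hold.*

*(a) For the first-order version, with probability at least $3/4$,*
$$\operatorname{err}(\mathbf w)\ge cU_t\qquad\text{for every }\mathbf w\in\operatorname{conv}\{\mathbf w_1,\dots,\mathbf w_t\}.$$

*(b) For the zeroth-order version with a regular schedule, all deterministic weights satisfy $\mathbb E\operatorname{err}(\bar{\mathbf w}_t)\ge c'U_t$. The constant $c'>0$ may depend on the schedule, but not on $t$ or the weights.*

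**Proof.** Take $\rho$ from Lemma 7. For affine losses the smoothing parameters play no role. Multiplying the losses by $\beta\in(0,1]$ has the same effect on the iterates as multiplying every step size by $\beta$. It multiplies errors by $\beta$, and the value of $U_t$ for the scaled steps is at least $\beta U_t$. Choosing $\beta=\min\{1,\rho^2/\bar\eta\}$, we may assume $\eta_j\le\rho^2$. We use Instance B with $\delta=U_t$.

(a) Suppose (14) holds. We claim that $y_j\le y'_j$ for all $j\le t$. For $j\le k_0+1$ this follows from $y_j\le1\le y'_j$.

In the first-order version the two coordinates receive the same noise. So for $k_0<j\le t$, (13) gives
$$\hat g_{j,y}-\hat g_{j,y'}\ge\rho-3q_{j,3}\ge0.$$
Since $\Pi_{[0,1]}(u)\le\Pi_{[0,2]}(u')$ whenever $u\le u'$, the claim follows by induction.

The whole convex hull therefore lies in the half-space $\{y\le y'\}$. There (12) gives
$$\operatorname{err}(\mathbf w)\ge\rho y+(\delta/2-2y)_+\ge\rho\delta/4.$$

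(b) Let $A_j=\{q_{l,3}\le\rho/3\text{ for all }k_0<l\le j\}\in\mathcal F_{j-1}$ and $Z_j=y_j/\eta_j$. We bound $Z_j$ by a drift argument in the style of Hajek (1982).

Regularity implies $S_j\to\infty$, so $k_0$ is finite. Choose $j_0>k_0$ such that $1/\eta_{j+1}-1/\eta_j\le\rho/4$ for $j\ge j_0$. Since $y_{j+1}\le1$,
$$Z_{j+1}\le(Z_j-\hat g_{j,y})_++\rho/4\qquad(j\ge j_0).$$
On $A_j$, the conditional mean of $\hat g_{j,y}$ is at least $\rho$. By Lemma 1, $|\hat g_{j,y}|$ has a uniformly bounded conditional exponential moment. So there is $\tau>0$, independent of $j$ and $t$, with $\mathbb E_{j-1}e^{-\tau\hat g_{j,y}}\le e^{-\tau\rho/2}$ on $A_j$. Therefore
$$\mathbb E[e^{\tau Z_{j+1}}\mathbf 1_{A_{j+1}}]\le e^{\tau\rho/4}+e^{-\tau\rho/4}\,\mathbb E[e^{\tau Z_j}\mathbf 1_{A_j}]\qquad(j\ge j_0).$$
For $j\le j_0$ we have $Z_j\le1/\eta_{j_0}$. These expectations are thus bounded uniformly in $j$ and $t$. It follows that $\mathbb E[y_j\mathbf 1_{A_t}]\le C'\eta_j$ for all $j\le t$, where $C'$ depends on the schedule.

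Put $L=\sum_j\lambda_{t,j}\eta_j$. Lemma 7 gives $\mathbb P(A_t)\ge3/4$. It also gives $\mathbb Ey'_j\ge c\eta_j$ for every $j$, because the steps are nonincreasing and $y'_1=2$. The two terms of (12) now yield
$$\mathbb E\operatorname{err}(\bar{\mathbf w}_t)\ge\max\{c\rho L,\ 3\delta/8-2C'L\}.$$
If $L\le\delta/(8C')$, the second expression is at least $\delta/8$. Otherwise the first is at least $c\rho\delta/(8C')$. ∎

Under the standard schedule $U_t\asymp\ln t/\sqrt t$. By (5) and Theorem 8(b), the best worst-case rate of ZO-SMD over all deterministic weights is therefore $\Theta(\ln t/\sqrt t)$. Part (a) also covers the best iterate and weights computed from the run, such as the accuracy certificates of Nemirovski et al. (2010). With exact references, it allows every bounded schedule, including cyclic ones.

Next, we optimize over the schedule. Let $f\ge1$ be nondecreasing with $f(t)=o(\sqrt t)$. Call $f$ *attainable* if one infinite schedule satisfying Assumption 2, with outputs $\bar{\mathbf w}_t\in\operatorname{conv}\{\mathbf w_1,\dots,\mathbf w_t\}$, gives
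$$\sup\mathbb E\operatorname{err}(\bar{\mathbf w}_t)=\mathcal O(f(t)/\sqrt t).$$
The supremum is over all instances with $d=m=3$ and $G=D=4$.

**Corollary 9.** *Let $\theta$ be steep. For the first-order version, $f$ is attainable if and only if*
$$\sum_{t\ge1}\frac1{t\,f(t)^2}<\infty. \tag{18}$$
*For the zeroth-order version, (18) is sufficient, and it is necessary for regular schedules with deterministic weights.*

**Proof.** If (18) holds, take $\eta_t=1/(\sqrt t\,f(t))$. This schedule is nonincreasing, $V_t$ is bounded, and $S_t\ge\sqrt t/f(t)$. The claim follows from (5).

Conversely, suppose $f$ is attainable. Theorem 8 gives $U_t=\mathcal O(f(t)/\sqrt t)$, so $U_t<1$ for large $t$. Put $\beta_j=\eta_j/(1+V_j)$. For large $t$,
$$\frac1{U_t}=\max_{k\le t}\frac{S_k}{1+V_k}\le\sum_{j\le t}\beta_j.$$
Hardy's inequality gives
$$\sum_t\Big(\frac1t\sum_{j\le t}\beta_j\Big)^2\le4\sum_j\beta_j^2\le4\int_0^\infty\frac{dx}{(1+x)^2}=4.$$
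Hence $\sum_t(tU_t)^{-2}<\infty$, which implies (18). ∎

Thus the anytime rate $\sqrt{(\ln t)/t}$ is not attainable, whereas $\sqrt{(\ln t)/t}\,\ln\ln t$ is. For a known horizon $T$, the constant step $1/\sqrt T$ gives $U_T\asymp1/\sqrt T$. The extra factor therefore requires both a steep regularizer and an unknown horizon.

## 4 Conclusions and Future Work

We have determined which averages of stochastic mirror descent solve MERO. With a steep regularizer and the standard schedule, a scheme with a profile works if and only if that profile is concave, and a single planar instance defeats all the others. No deterministic weights improve the rate $\ln t/\sqrt t$. With stochastic gradients, the classical bound is tight even over the convex hull of the iterates, which yields an exact test for anytime rates. These are limits of the algorithm and not of the problem, since a non-steep regularizer attains $\mathcal O(1/\sqrt t)$.

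Several questions remain. We have not optimized the dependence on $d$ and $m$. Our zeroth-order lower bound on the rate covers only regular schedules and deterministic weights, because random directions break the coupling in Theorem 8(a). It would be interesting to know whether weights chosen in hindsight can exploit this extra randomness, and whether step sizes adapted to the observed losses can escape condition (18).
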